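# Limiting Subhessians Are Characterized by Smooth Approximation in Separable Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how much freedom is left when subhessians are defined by axioms. For a proper lower semicontinuous function on a separable Hilbert space, we show that the norm limits of Fréchet subjets are exactly the lower second-order data reproduced by every sequence of $C^\infty$ functions converging to it in the Attouch–Wets sense. In finite dimensions one sequence suffices. Consequently, on a separable Hilbert space there is exactly one closed second-order subdifferential that is classical on smooth functions, is stable under smooth approximation and obeys Fermat's rule. We also show that on an infinite dimensional Hilbert space no subdifferential made of norm limits of directional, or even radial, subjets obeys both Fermat's rule and the fuzzy sum rule in operator norm.

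**Keywords** Abstract subdifferentials • Fuzzy sum rule • Moreau regularization • Smooth approximation • Subhessians • Subjets

## 1 Introduction

First-order nonsmooth analysis accommodates many subdifferentials, and lists of axioms make it possible to handle them together [8]. In [12] Penot brings this abstract viewpoint to second-order derivatives. He also distinguishes two kinds of subhessians: the firm (or Fréchet) ones, and the directional ones, which are the quadratic minorants of the second-order epi-derivative. Combining the two ideas leads to a question that does not seem to have been considered. If subhessians are themselves defined by axioms, how many theories does one get, and can one of them have a better calculus than the firm one?

Firm subhessians are known to persist under approximation [3, 4]. This is the second-order form of the fact that Fréchet subgradients belong to all of Warga's derivate containers [7, 16]. At first order the converse is false: smooth approximations of $x\mapsto-|x|$ have critical points near $0$, although $0$ is not a limiting subgradient. Our main purpose is to prove that at second order the converse is true, for all proper lower semicontinuous functions on separable Hilbert spaces (Theorem 1). A uniqueness theorem follows. We know of no earlier result of this kind.

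Our second purpose concerns calculus. Firm subhessians obey a fuzzy sum rule in finite dimensions [3, 5, 9], but Deville and El Haddad [5] gave counterexamples in Hilbert space. The substitute due to Lions [11] leaves an error that is not small in operator norm. Recently Wang [15] proved that continuous convex functions on separable Hilbert spaces have second-order Gâteaux expansions on a dense set, so one may hope that a weaker notion of subhessian restores the rule. We show that no stable notion that is classical on smooth functions does so (Corollary 3). Without assuming stability, we show that no selection of directional subhessians obeying Fermat's rule does so either (Theorem 2).

Throughout, operators are compared in norm. We leave aside weaker operator topologies, and derivatives such as coderivatives of subdifferentials whose values are not operators.

## 2 Subhessians and Their Stability

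In the sequel $X$ is a real Hilbert space and $\mathcal S$ is the space of bounded self-adjoint operators on $X$, with its usual norm and order. Functions take their values in $\mathbb R\cup\{\infty\}$ and are proper and lower semicontinuous. *Smooth* means real-valued and of class $C^\infty$.

The *firm subjet* $\partial_F^2f(x)$ of $f$ at $x\in\operatorname{dom}f$ is the set of $(p,A)\in X\times\mathcal S$ such that
$$f(x+u)\ge f(x)+\langle p\mid u\rangle+\tfrac12\langle Au\mid u\rangle-o(\|u\|^2).$$
It is stable under lowering $A$. The *radial subjet* $\partial_R^2f(x)$ is the set of $(p,A)$ such that
$$\forall u\in X\qquad \liminf_{t\to0_+}\frac2{t^2}\big(f(x+tu)-f(x)-t\langle p\mid u\rangle\big)\ge\langle Au\mid u\rangle .$$
The *directional* subjet is obtained by using instead the epi-derivative $f''(x,p,u)$ of [12] on the left-hand side. It lies between the other two.

A *second-order subdifferential* is any rule assigning a set $\partial^2f(x)\subset X\times\mathcal S$ to $f$ and $x\in\operatorname{dom}f$. Its graph is
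$$\operatorname{gph}\partial^2f:=\{(x,f(x),p,A):(p,A)\in\partial^2f(x)\}\subset\mathcal J:=X\times\mathbb R\times X\times\mathcal S,$$
where $\mathcal J$ carries the max norm. We write $Jf:=\operatorname{gph}\partial_F^2f$. The *limiting subjet* $\partial_L^2f(x)$ is the set of $(p,A)$ such that $(x,f(x),p,A)\in\operatorname{cl}Jf$.

We write $f_n\to f$ for Attouch–Wets convergence. This means that for all bounded $C\subset X\times\mathbb R$ and $\theta>0$, if $n$ is large, then $C\cap\operatorname{epi}f_n$ lies within $\theta$ of $\operatorname{epi}f$ and $C\cap\operatorname{epi}f$ lies within $\theta$ of $\operatorname{epi}f_n$. It is implied by uniform convergence.

**Theorem 1.** *Let $X$ be a separable Hilbert space and let $f$ be a proper lower semicontinuous function on $X$. For $\xi\in\mathcal J$ the following assertions are equivalent:*

*(a) $\xi\in\operatorname{cl}Jf$;*

*(b) $\operatorname{dist}(\xi,Jg_n)\to0$ for every sequence of smooth functions $g_n\to f$;*

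*(c) $\liminf_n\operatorname{dist}(\xi,Jg_n)=0$ for every such sequence.*

*If $f$ is Lipschitzian, (b) and (c) may be restricted to sequences converging uniformly on $X$. If $\dim X<\infty$, there is a sequence of smooth functions $g_n\to f$ such that $Jg_n$ converges to $\operatorname{cl}Jf$ in the Painlevé–Kuratowski sense.*

Consider the following conditions on a second-order subdifferential.

- (S1) If $g$ is smooth, $\partial^2g(x)=\{(\nabla g(x),A):A\le D^2g(x)\}$.
- (S2) If $\xi\in\operatorname{gph}\partial^2f$ and $g_n\to f$ with $g_n$ smooth, then $\liminf_n\operatorname{dist}(\xi,\operatorname{gph}\partial^2g_n)=0$.
- (S3) If $g$ is smooth and $f-g$ has a local minimum at $x$, then $(\nabla g(x),D^2g(x))\in\partial^2f(x)$.
- (S4) If $(x,f(x),p,A)\in\operatorname{cl}\operatorname{gph}\partial^2f$, then $(p,A)\in\partial^2f(x)$.

**Corollary 1.** *On a separable Hilbert space, $\partial_L^2$ is the largest second-order subdifferential satisfying (S1) and (S2), and the only one satisfying (S1)–(S4). If (S1) holds and (S2) is required only for uniform convergence, one still has $\partial^2f\subset\partial_L^2f$ for Lipschitzian $f$.*

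*Proof.* Theorem 1 shows that $\partial_L^2$ satisfies (S2); the other conditions are clear. The maximality assertions are the implication (c)$\Rightarrow$(a). If (S3) holds and $(p,A)\in\partial_F^2f(x)$, then $(p,A-\varepsilon I)\in\partial^2f(x)$ for all $\varepsilon>0$. Thus (S4) yields $\partial_L^2\subset\partial^2$. □

We shall use two known results. By *Stegall's principle* [14], if a proper lower semicontinuous function on a closed ball of $X$ is bounded below, then arbitrarily small linear perturbations of it attain their minimum. By [1], an $L$-Lipschitzian function on a separable Hilbert space, with $L>0$, is a uniform limit of smooth $2L$-Lipschitzian functions.

The implication (a)$\Rightarrow$(b) is the classical stability property [3, 4]. We recall its proof.

**Lemma 1.** *If $f_n\to f$ and $\xi\in\operatorname{cl}Jf$, then $\operatorname{dist}(\xi,Jf_n)\to0$.*

*Proof.* We may suppose $\xi=(x,f(x),p,A)\in Jf$. Given $\varepsilon>0$, let $q$ be the quadratic polynomial with value $f(x)$, gradient $p$ and Hessian $A-2\varepsilon I$ at $x$. On some ball $B(x,2r)$ one has $f\ge q+\frac\varepsilon2\|\cdot-x\|^2$.

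The convergence ensures that $f_n\ge q+\frac\varepsilon2\|\cdot-x\|^2-o(1)$ uniformly on $\overline B(x,r)$, and that the infimum of $f_n-q$ on this ball tends to $0$. Take $p_n\to0$ such that $f_n-q-\langle p_n\mid\cdot\rangle$ attains its minimum on $\overline B(x,r)$ at some $x_n$. Then $x_n\to x$, $f_n(x_n)\to f(x)$, and $(\nabla q(x_n)+p_n,A-2\varepsilon I)\in\partial_F^2f_n(x_n)$ for large $n$. □

For the converse, let us say that $x$ is *$\varepsilon$-stationary* for $f$ if $(p,-\varepsilon I)\in\partial_F^2f(x)$ for some $p$ with $\|p\|\le\varepsilon$. For smooth $f$ this means $\|\nabla f(x)\|\le\varepsilon$ and $D^2f(x)\ge-\varepsilon I$. We have to smooth a function without creating such points. For $S\subset X$ we set $S_r:=\{x:\operatorname{dist}(x,S)<r\}$.

## 3 Regularization in Finite Dimensions

Let $h:=\inf_y(f(y)+M\|\cdot-y\|^2)$ be a Moreau envelope of $f$. If the infimum defining $h(x)$ is attained at $y$, then $f(y+u)-f(y)\ge h(x+u)-h(x)$ for all $u$, so that
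$$\partial_F^2h(x)\subset\partial_F^2f(y).\tag{1}$$

Mollifying $h$ produces wrong Hessians only on a set of small measure. We make them very negative by subtracting a small convex function. The link between small measure and small convex functions is Alexandrov's estimate, which also underlies Jensen's maximum principle [10].

**Proposition 1.** *Let $f$ be Lipschitzian on $\mathbb R^n$ and let $\rho,\theta>0$. There is a smooth $g$ with $|g-f|\le\theta$ such that $\operatorname{dist}(\xi,Jf)\le\theta$ for all $\xi=(x,g(x),p,A)\in Jg$ with $\|x\|\le\rho$ and $\|A\|\le\rho$.*

*Proof.* For large $M$ the envelope $h$ is Lipschitzian and uniformly close to $f$, and by (1) all points of $Jh$ are uniformly close to $Jf$. So it suffices to prove the statement for $h$.

Let $h_\eta$ be the mollifications of $h$. Since $h-M\|\cdot\|^2$ is concave, one has $D^2h_\eta\le2MI$. By Alexandrov's theorem [3, Theorem A.2], $h$ has a second-order Taylor expansion at almost every $x$. At such a point
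$$j_\eta(x):=(x,h_\eta(x),\nabla h_\eta(x),D^2h_\eta(x))$$
converges to an element of $Jh$ as $\eta\to0_+$, as one sees by convolving the remainder with the derivatives of the mollifier. Hence the measure of the compact set
$$K_\eta:=\{x:\|x\|\le\rho,\ \operatorname{dist}(j_\eta(x),Jh)\ge\theta/2\}$$
tends to $0$.

On $\Omega:=\overline B(0,\rho+2)$ choose smooth functions $\psi_\eta>0$ with $\psi_\eta>(2M+\rho)^n$ on $K_\eta$ and $\int_\Omega\psi_\eta\to0$. By [2] (or by integration if $n=1$), there is a smooth convex function $v_\eta$ on $\Omega$ that vanishes on the boundary and satisfies $\det D^2v_\eta=\psi_\eta$. The image of $\nabla v_\eta$ contains a ball of radius $\|v_\eta\|_\infty/(2\rho+4)$ and has measure at most $\int_\Omega\psi_\eta$. Thus $v_\eta\to0$ uniformly, and by convexity $\nabla v_\eta\to0$ uniformly on $B(0,\rho+1)$.

Set $g:=h_\eta-\chi v_\eta$, where $\chi$ is a fixed cutoff function equal to $1$ on $B(0,\rho+1)$ and supported in the interior of $\Omega$. For small $\eta$ one has $|g-h|\le\theta$. Let $\xi$ be as in the statement. From
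$$-\rho I\le A\le D^2h_\eta(x)-D^2v_\eta(x)$$
we get $D^2v_\eta(x)\le(2M+\rho)I$, so that $x\notin K_\eta$. Pick $(x',\alpha',p',A')\in Jh$ within $\theta/2$ of $j_\eta(x)$. Since $D^2h_\eta(x)-A\ge0$, replacing $A'$ with $A'-(D^2h_\eta(x)-A)$ gives another point of $Jh$. For $\eta$ small, independently of $\xi$, this point is within $\theta$ of $\xi$. □

Taking $\rho$ large and $\theta$ small, we obtain the following consequence.

**Corollary 2.** *Let $f$ be Lipschitzian on $\mathbb R^n$, let $S$ be bounded and let $\varepsilon,r>0$. If $f$ has no $2\varepsilon$-stationary point in $S_r$, then $f$ is a uniform limit of smooth functions having no $\varepsilon$-stationary point in $S$.*

## 4 Regularization in Hilbert Spaces

In infinite dimensions the preceding measure argument is not available. Still, its consequence survives.

**Proposition 2.** *Let $f$ be Lipschitzian on a separable Hilbert space $X$, let $S$ be bounded, and let $\varepsilon\in\,]0,1]$, $r>0$. If $f$ has no $20\varepsilon$-stationary point in $S_r$, then for every $\theta>0$ there is a smooth $g$ on $X$, with $|g-f|\le\theta$, having no $\varepsilon$-stationary point in $S$.*

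We shall approximate $f$ by a locally finite minimum of functions of two kinds. Steep cones remove all stationary points except their tips. Functions built on polytopes then remove the tips, at the cost of new tips, which are removed in turn.

We first need a lemma for rounding the corners of such a minimum. It is a variant of the regularized maximum of Richberg [13]; compare [6] for functions with a prescribed number of positive eigenvalues. We call $u_i$ *active* at $x$ if $u_i(x)=\inf_ju_j(x)$.

**Lemma 2.** *Let $U$ be an open subset of a separable Hilbert space, let $(u_i)$ be a family of continuous real functions on $U$ with finite infimum $u$, and let $\gamma,\varepsilon>0$. Suppose that:*

*(i) each point has a neighborhood on which all but finitely many $u_i$ are at least $u+\gamma$;*

*(ii) if $u_i$ is active at $x$, then $u_i$ is smooth near $x$ and $x$ is not $\varepsilon$-stationary for $u_i$;*

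*(iii) if $i\neq j$ and $u_i,u_j$ are active at $x$ with the same gradient $p$, then $\|p\|>\varepsilon$.*

*Then there is a smooth $g$ on $U$, with $u-\gamma\le g\le u$, having no $\varepsilon$-stationary point.*

*Proof.* For $a\in U$ let $\Lambda(a)$ be the finite set of indices active at $a$. There are $\gamma_a>0$ and a neighborhood $V_a$ of $a$ on which $u_i$ is smooth for $i\in\Lambda(a)$ and $u_i\ge u+\gamma_a$ for $i\notin\Lambda(a)$.

Let $\phi(s):=c\int_s^1e^{-1/(1-t)}dt$ for $s<1$ and $\phi(s):=0$ for $s\ge1$, with $c$ such that $\phi(0)=1$. Then $\phi$ is smooth, and $\phi''\ge-\phi'>0$ on $[0,1[$.

Let $\eta$ be a smooth positive function. Near a point of $V_a$ at which $\eta<\gamma_a$, the equation
$$\sum_i\phi\Big(\frac{u_i-g}{\eta}\Big)=1\tag{2}$$
has a unique solution $g\in\,]u-\eta,u]$. Only the indices in $\Lambda(a)$ contribute, and $g$ is smooth by the implicit function theorem. For these indices set
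$$s_i:=\frac{u_i-g}{\eta},\qquad\lambda_i:=\frac{\phi'(s_i)}{\sum_j\phi'(s_j)},\qquad v_i:=\eta\nabla s_i=\nabla u_i-s_i\nabla\eta-\nabla g .$$
The $\lambda_i$ are convex weights, and $0\le s_i<1$ when $\lambda_i>0$. Differentiating (2) gives $\sum\lambda_i\nabla s_i=0$ and $\sum\lambda_iD^2s_i\ge\sum\lambda_i\nabla s_i\otimes\nabla s_i$. Differentiating $u_i=g+\eta s_i$ twice and averaging, we get
$$D^2g+\frac1\eta\sum_i\lambda_i\,v_i\otimes v_i\le\sum_i\lambda_i\,(D^2u_i-s_iD^2\eta).\tag{3}$$

We claim that there is $r_a\in\,]0,\gamma_a[$, with $B(a,r_a)\subset V_a$, having the following property. Whatever $\eta$ is, no point of $B(a,r_a)$ at which $\eta,\|\nabla\eta\|,\|D^2\eta\|\le r_a$ is $\varepsilon$-stationary for $g$.

Otherwise there are functions $\eta_n$, with corresponding solutions $g_n$, and $\varepsilon$-stationary points $x_n\to a$ of $g_n$ at which these three quantities tend to $0$. We may suppose that the weights converge to some $\bar\lambda_i$. By (3), $\lambda_i\|v_i\|^2\to0$. Hence, if $\bar\lambda_i>0$, then $\nabla g_n(x_n)\to\nabla u_i(a)$ and $\|\nabla u_i(a)\|\le\varepsilon$. By (iii) there is only one such $i$. Then (3) yields $D^2u_i(a)\ge-\varepsilon I$, contradicting (ii).

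Cover $U$ with countably many balls $B(a_n,r_n)$, where $r_n:=r_{a_n}$. Take smooth functions $\chi_n\ge0$ that are positive exactly on these open balls. Scale them so that their derivatives of orders $0,\dots,n+1$ are bounded by $2^{-n}\min(\gamma,r_1,\dots,r_n)$. Then $\eta:=\sum_{n\ge1}\chi_n$ is smooth, and $0<\eta\le\gamma$ on $U$. If $B(a_n,r_n)$ is the first ball containing $x$, the preceding terms vanish at $x$ with all their derivatives. Hence $\eta,\|\nabla\eta\|,\|D^2\eta\|\le r_n$ at $x$, and the claim applies. □

*Proof of Proposition 2.* In view of Corollary 2 and [1], we may suppose that $X$ is infinite dimensional and $S$ is nonempty. Take an orthonormal basis $(e_m)_{m\ge1}$ and write $x(m):=\langle x\mid e_m\rangle$. Let $P_m$ be the orthogonal projection onto $E_m:=\operatorname{span}(e_1,\dots,e_m)$, with $E_0:=\{0\}$, and let $Q_m:=I-P_{m-1}$.

Let $L\ge1$ be a Lipschitz constant of $f$. For $\delta\in\,]0,1]$ put
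$$\gamma:=\frac{5\varepsilon\delta^2}8,\qquad\kappa:=\frac\gamma{L+5\varepsilon},\qquad\sigma:=\frac{\kappa^2}{2\delta},\qquad\theta_1:=2L\delta+6\gamma,$$
so that $\sigma\le\kappa\le\delta$. Fix $\delta$ such that $5\delta\le r$ and $\theta_1+19\gamma\le\theta$. Then fix $M\ge L^2/\gamma$ such that $M\sigma^2/8\ge\theta_1+20\gamma$. Let $U:=S_\delta$ and take $R$ with $U\subset B(0,R)$. Finally, take a smooth $2L$-Lipschitzian function $f_0$ with $|f_0-f|\le\gamma/4$.

*Step 1: the nodes.* Let $z\in S_{4\delta}$ and $\|p\|\le5\varepsilon$. We claim that
$$\inf_{\|v\|=\delta}\big(f(z+v)-\langle p\mid v\rangle\big)\le f(z)-8\gamma.\tag{4}$$
Otherwise the infimum of $v\mapsto f(z+v)-\langle p\mid v\rangle+5\varepsilon\|v\|^2$ on the sphere $\|v\|=\delta$ exceeds its value at $0$. By Stegall's principle, for some $p'$ with $\|p'\|\le5\varepsilon$, this function minus $\langle p'\mid\cdot\rangle$ attains its minimum over the closed ball at an interior point $v$. Then $(p+p'-10\varepsilon v,-10\varepsilon I)\in\partial_F^2f(z+v)$. So $z+v\in S_r$ is $20\varepsilon$-stationary, a contradiction.

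Suppose moreover that $z\in E_m$. By (4) and the weak compactness of balls, there are finitely many distinct, finitely supported vectors $v_i$ of norm $\delta$ such that every $p$ with $\|p\|\le5\varepsilon$ satisfies $f(z+v_i)-\langle p\mid v_i\rangle<f(z)-7\gamma$ for some $i$. Take $k=k(z)>m$ such that all $v_i$ lie in $E_{k-1}$. We call $y_i:=z+v_i+\kappa e_k$ the *successors* of $z$. By the choice of $\kappa$,
$$\|p\|\le5\varepsilon\ \Longrightarrow\ \min_i\big(f(y_i)-\langle p\mid y_i-z\rangle\big)<f(z)-6\gamma.\tag{5}$$

Let $Y_0:=\{0\}$. For $m\ge1$ let $Y_m$ be a finite $\kappa$-net of the compact set
$$\{z\in E_m:\|z\|\le R+\kappa,\ |z(m)|\ge\kappa\},$$
chosen invariant under the change of sign of $z(m)$. Define finite sets $Z_m\subset E_m$ inductively: $Z_m$ consists of $Y_m$ and of the successors of those $z\in(Z_0\cup\dots\cup Z_{m-1})\cap S_{4\delta}$ for which $k(z)=m$. Thus $|z(m)|\ge\kappa$ for $z\in Z_m$, $m\ge1$. Put $Z:=S_{4\delta}\cap\bigcup_mZ_m$.

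*Step 2: the polytopes.* For $z\in Z\cap Z_m$ let $\Pi_z\subset E_k$ be the convex hull of $z$ and its successors. These points are its vertices, its diameter is at most $2\delta$, and $\|y_i-z\|^2\le2\delta^2$. A point $y\in\Pi_z$ has the form $z+s(v+\kappa e_k)$ with $s\in[0,1]$, $v\in E_{k-1}$ and $\|v\|\le\delta$. Looking at $y(k)$ and $y(m)$, we get for $m\ge1$
$$\|Q_my\|\ge\max(s\kappa,\kappa-s\delta)\ge\sigma.\tag{6}$$

Let $\Phi$ be the largest convex function on $\Pi_z$ such that
$$\Phi(z)=f(z)-\gamma,\qquad\Phi(y_i)=f(y_i)+\gamma+\tfrac{5\varepsilon}4\|y_i-z\|^2 .$$
Set $\psi:=\Phi-\frac{5\varepsilon}4\|\cdot-z\|^2$ on $\Pi_z$ and $\psi:=\infty$ elsewhere. Note that $\frac{5\varepsilon}4\|\cdot-z\|^2\le4\gamma$ on $\Pi_z$.

The only possible $2\varepsilon$-stationary points of $\psi$ on $E_k$ are the $y_i$. Indeed, a point of $\Pi_z$ that is not a vertex is the midpoint of a segment on which $\Phi$ is affine, and along this segment $\psi$ has second derivative $-5\varepsilon/2$. At $z$, a firm subgradient $p$ of $\psi$ is a subgradient of $\Phi$. It satisfies $f(y_i)+5\gamma\ge f(z)-\gamma+\langle p\mid y_i-z\rangle$ for all $i$, so that $\|p\|>5\varepsilon$ by (5).

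Let $h_z(x):=\min_y(\psi(y)+M\|x-y\|^2)$, so that $h_z(x)=h_z(P_kx)+M\|x-P_kx\|^2$. Consider the compact set
$$K_z:=\{x\in E_k:\ \|x\|\le R,\ h_z(x)\le f(y_i)+M\|x-y_i\|^2\ \text{ for all }i\}.$$
Since $\psi(y_i)=f(y_i)+\gamma$, no $y_i$ achieves the minimum defining $h_z(x)$ when $x$ is near $K_z$. By (1), $h_z|_{E_k}$ has no $2\varepsilon$-stationary point in a neighborhood of $K_z$.

Apply Corollary 2 to a Lipschitzian function on $E_k$ that coincides with $h_z$ on the ball of radius $R+1$. We get a smooth $\tilde h_z$ on $E_k$, within $\gamma/4$ of $h_z$ on that ball, having no $\varepsilon$-stationary point in $K_z$. Set
$$u_z(x):=\tilde h_z(P_kx)+M\|x-P_kx\|^2+c_z,\qquad|c_z|<\gamma/4 .$$
Each difference $u_z-u_{z'}$ depends on finitely many coordinates. By Sard's theorem, the countably many constants $c_z$ can be chosen one after the other so that $0$ is a regular value of $u_z-u_{z'}$ whenever $z\ne z'$.

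On $U$ one has $|u_z-h_z|<\gamma/2$. Moreover $\psi\ge f-2L\delta-5\gamma$ on $\Pi_z$, and $Lt\le\frac M2t^2+\frac\gamma2$ for all $t$. Therefore, for $x\in U$,
$$f(x)-\theta_1+\tfrac M2\operatorname{dist}(x,\Pi_z)^2\le u_z(x)<f(z)-\tfrac\gamma2+M\|x-z\|^2.\tag{7}$$

*Step 3: the cones.* Let $\zeta$ be a smooth nonincreasing function equal to $21\gamma$ on $[0,\kappa/2]$ and to $0$ on $[\kappa,\infty[$. For $z\in Y_m$ set
$$w_z(x):=f_0(x)+6L\|x-z\|+\zeta(\|Q_mx\|),$$
the last term being omitted for $m=0$. That term plays the role of the scalloping used to construct partitions of unity in Hilbert spaces. Let $u$ be the infimum on $U$ of all the functions $u_z$ and $w_z$. We claim that
$$f-\theta_1\le u\le f+19\gamma.\tag{8}$$
The first inequality follows from (7) and $w_z\ge f-\gamma/4$. For the second one, if $\|x\|<\kappa$ we use $w_0$. Otherwise let $m$ be the largest index with $\|Q_mx\|\ge\kappa$. Then $\|x-P_mx\|<\kappa$, so some $z\in Y_m$ is within $3\kappa$ of $x$, and $w_z(x)\le f(x)+\gamma/4+18L\kappa\le f(x)+19\gamma$.

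*Step 4: the assumptions of Lemma 2.* Given $a\in U$, for all large $m$ one has $\|Q_mx\|<\sigma/2$ on $B(a,\sigma/4)$. For such $m$ and for $x\in U\cap B(a,\sigma/4)$, we get $w_z(x)\ge f(x)+20\gamma$ for $z\in Y_m$. By (6) and (7) we also get $u_z(x)\ge f(x)+20\gamma$ for $z\in Z\cap Z_m$. With (8), this proves (i).

Suppose $u_z$ is active at $x\in U$. By (7) and (8), $\operatorname{dist}(x,\Pi_z)<\sigma/2$. So all successors $y_i$ of $z$ lie in $S_{4\delta}$, hence in $Z$. Then (7) gives
$$h_z(x)-\tfrac\gamma2<u_z(x)\le u_{y_i}(x)<f(y_i)-\tfrac\gamma2+M\|x-y_i\|^2 .$$
Thus $P_kx\in K_z$, and $x$ is not $\varepsilon$-stationary for $u_z$.

Suppose $w_z$ is active at $x\in U$, with $z\in Y_m$. Then $x\ne z$, since otherwise $z\in Z$ and $u_z(z)<w_z(z)$ by (7). So $w_z$ is smooth near $x$. With $\nu:=(x-z)/\|x-z\|$ we have
$$\nabla w_z(x)=\nabla f_0(x)+6L\nu-\mu\,b/\|b\|,\qquad b:=Q_mx,\quad\mu\ge0,$$
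where the last term is absent unless $m\ge1$ and $\kappa/2<\|b\|<\kappa$. In that case, comparison with the point of $Y_m$ obtained by changing the sign of $z(m)$ gives $x(m)z(m)\ge0$. Hence
$$t:=\langle x-z\mid b\rangle=\|b\|^2-x(m)z(m)\le\|b\|^2 .$$
Since $|z(m)|\ge\kappa>\|b\|$, we also have $\|x-z\|^2\ge\|b-z(m)e_m\|^2\ge2t$. It follows that $\langle\nu\mid b\rangle\le\|b\|/\sqrt2$. In all cases
$$\|\nabla w_z(x)\|\ge6L/\sqrt2-2L>\varepsilon .$$
This completes the proof of (ii). Together with the choice of the constants $c_z$, it also proves (iii).

Lemma 2 and (8) yield a smooth $\tilde u$ on $U$, with $|\tilde u-f|\le\theta$, having no $\varepsilon$-stationary point. Using a smooth approximation of $\operatorname{dist}(\cdot,S)$, take a smooth $\chi:X\to[0,1]$ equal to $1$ near $S$ and to $0$ outside $S_{\delta/2}$. Then $g:=\chi\tilde u+(1-\chi)f_0$ has the required properties. □

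*Proof of Theorem 1.* Lemma 1 gives (a)$\Rightarrow$(b), and (b)$\Rightarrow$(c) is obvious. For the remaining implication, introduce the Lipschitzian functions
$$f_k(x):=\inf_y\big(\max(f(y),-k)+k^2\|x-y\|\big).$$
One has $f_k\le\max(f,-k)$. If $f_k(x)\le\alpha$, there is $y$ with $f(y)\le\alpha+1/k$ and $\|x-y\|\le(|\alpha|+k+1)/k^2$. Hence $f_k\to f$. Moreover,
$$(x,\alpha,p,A)\in Jf_k,\quad\alpha>-k,\quad\|p\|<k^2\ \Longrightarrow\ (x,\alpha,p,A)\in Jf.\tag{9}$$
Indeed, suppose a minimizing sequence in the definition of $f_k(x)$ stays away from $x$. Then $\inf_{\|u\|=s}f_k(x+u)\le f_k(x)-k^2s$ for small $s>0$, which is incompatible with $\|p\|<k^2$. So minimizing sequences converge to $x$. By lower semicontinuity, $f(x)=f_k(x)$ and $f\ge f_k$ near $x$, whence (9). When $f$ is Lipschitzian we take $f_k:=f$ instead.

Let $\xi=(\bar x,\alpha,p,A)$ be such that $\operatorname{dist}(\xi,Jf)>\beta$ for some $\beta\in\,]0,1]$. Put $\varepsilon:=\beta/40$ and $\rho:=\varepsilon/(1+\|A\|)$. Let $q$ be a smooth Lipschitzian function equal to $\langle p\mid x-\bar x\rangle+\frac12\langle A(x-\bar x)\mid x-\bar x\rangle$ on $B(\bar x,1)$.

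For large $k$, the function $f_k-q$ has no $20\varepsilon$-stationary point $x$ with $\|x-\bar x\|<2\rho$ and $|f_k(x)-\alpha|<\beta$. Such a point would give an element of $Jf_k$ within $\beta$ of $\xi$, and by (9) this element would belong to $Jf$. So Proposition 2 applies to $f_k-q$ and
$$S:=\{x\in B(\bar x,\rho):|f_k(x)-\alpha|\le\beta/2\}.$$
It provides a smooth $g_k$ with $|g_k-f_k|\le\rho/k$ such that $g_k-q$ has no $\varepsilon$-stationary point in $S$. Then $g_k\to f$, uniformly if $f$ is Lipschitzian.

If some $(x,g_k(x),p',A')\in Jg_k$ were at distance less than $\rho$ from $\xi$, we would have $x\in S$, $\|p'-\nabla q(x)\|\le\varepsilon$ and $D^2g_k(x)-A\ge-\varepsilon I$. This is excluded. Thus $\operatorname{dist}(\xi,Jg_k)\ge\rho$ for all large $k$, and (c) fails.

Finally, if $\dim X<\infty$, let $g_k$ be given by Proposition 1 for $f_k$, with $\rho=k$ and $\theta=1/k$. By (9), every cluster point of a sequence $\xi_k\in Jg_k$ lies in $\operatorname{cl}Jf$. Lemma 1 gives the other half of the convergence. □

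## 5 Sum Rules for Abstract Subhessians

We say that $\partial^2$ obeys the *fuzzy sum rule* if the following holds for all Lipschitzian $g,h$, all $(p,A)\in\partial^2(g+h)(x)$ and all $\varepsilon>0$. There are $y,z\in B(x,\varepsilon)$, $(p',A')\in\partial^2g(y)$ and $(p'',A'')\in\partial^2h(z)$ such that
$$\|p'+p''-p\|<\varepsilon,\qquad A'+A''\ge A-\varepsilon I.$$

When $X$ is infinite dimensional, fix an orthonormal system $d_1,d_2,e_1,e_2,\dots$ and write $x(n):=\langle x\mid e_n\rangle$, $A_{nn}:=\langle Ae_n\mid e_n\rangle$. Let $\varphi(s):=s|s|/2$, and let $\omega$ be a Lipschitzian function on $X$ equal to $\sum_n\varphi(x(n))$ on the unit ball. Functions of this type are the classical source of counterexamples (see [5]). Note that $-\omega$ has the same form with respect to $(-e_n)$.

**Corollary 3.** *On an infinite dimensional separable Hilbert space, no second-order subdifferential satisfying (S1) and (S2) obeys the fuzzy sum rule, even if (S2) is required only for uniform convergence.*

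*Proof.* Let $(p,A)\in\partial_F^2\omega(x)$ with $\|x\|<1$. For small $s>0$, the quantity $\omega(x-se_n)-\omega(x)+s\langle p\mid e_n\rangle$ tends to $-s^2/2$ as $n\to\infty$. Hence $\limsup_nA_{nn}\le-1$. This inequality is preserved by norm limits, and it holds for $-\omega$ as well. By Corollary 1 it holds for the elements of $\partial^2(\pm\omega)(x)$. So the rule fails for $\omega+(-\omega)=0$ and $(p,A)=(0,0)$. □

Directional subjets escape this corollary because they are not stable. For instance, if $\|x\|<1$ and all $x(n)>0$, dominated convergence shows that $\omega$ has a directional subhessian at $x$ with $A_{nn}=1$ for all $n$. The next result needs neither stability nor separability.

**Theorem 2.** *A Hilbert space is finite dimensional if, and only if, it carries a second-order subdifferential on Lipschitzian functions such that:*

*(a) $\operatorname{gph}\partial^2f\subset\operatorname{cl}\operatorname{gph}\partial_R^2f$ for all $f$;*

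*(b) $(0,0)\in\partial^2f(x)$ whenever $f$ attains its minimum at $x$;*

*(c) the fuzzy sum rule holds.*

*Proof.* In finite dimensions $\partial_F^2$ has these properties [5, 9]. Suppose that $X$ is infinite dimensional and that (a)–(c) hold. Let $d$ be $d_1$ or $d_2$, and put $t(x):=\langle x\mid d\rangle$. We claim that
$$(p,A)\in\partial^2(\omega+|t|)(x),\quad\|x\|<\tfrac12,\quad|\langle p\mid d\rangle|<\tfrac12\ \Longrightarrow\ \limsup_nA_{nn}\le-\tfrac12.\tag{10}$$
First, (a) forces $t(x)=0$, because at points of the open unit ball where $t\neq0$ the derivative of $\omega+|t|$ along $d$ is $\pm1$. Suppose that $A_{nn}\ge-\frac12+\beta$ for some $\beta>0$ and for $n=n_1<n_2<\cdots$.

Let $\ell(s):=-s^2/4+s-1/4$. The function $\ell-\varphi$ is negative on $T:=\,]-2-\sqrt5,1/3[$ and vanishes at both ends of $T$. Let $b:=\ell-\varphi$ on $T$ and $b:=0$ elsewhere. Set $H(s,r):=r^2b(s/r)$ for $r>0$ and $H(s,0):=0$. On $\{0\le r\le r_0\}$ the function $H$ has a Lipschitz constant $O(r_0)$. Define
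$$\pi(y):=\inf_{j\ge1}H\big(y(n_j),\,j^{-1/2}\min(|t(y)|,1)\big).$$
Then $\pi\le0$ is Lipschitzian, it vanishes on $\{t=0\}$, and its Lipschitz constant on $\{|t|\le r_0\}$ is $O(r_0)$. If $t(y)\ne0$, some term of the infimum is negative, because $\sum_jy(n_j)^2<\infty$ whereas $\sum_j1/j=\infty$. Since the terms tend to $0$, the infimum is then attained at a negative term.

Write $\omega+|t|=g+h$ with $g:=\omega+\pi-|t|$ and $h:=2|t|-\pi$. By (c) and (a), for every $\varepsilon>0$ there are $y,z\in B(x,\varepsilon)$, $(p',A')\in\partial_R^2g(y)$ and $(p'',A'')\in\partial_R^2h(z)$ with $\|p'+p''-p\|<\varepsilon$ and $A'+A''\ge A-\varepsilon I$. We take $\varepsilon<\min(\beta,1/4)$ so small that $\pi$ is $\frac18$-Lipschitzian on $\{|t|\le2\varepsilon\}$.

If $t(y)=0$, then $g(y\pm sd)\le g(y)-s$ for small $s>0$, which leaves no room for $p'$. So $t(y)\ne0$, and $\langle p'\mid d\rangle$ is within $1/8$ of $\pm1$. If also $t(z)\ne0$, then $\langle p''\mid d\rangle$ is within $1/8$ of $\pm2$. This gives $|\langle p'+p''\mid d\rangle|\ge3/4$, which is impossible. Hence $t(z)=0$. Then $h$ vanishes on each line $z+\mathbb Re_n$, so that $A''_{nn}\le0$ for all $n$.

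Let $j$ achieve the infimum defining $\pi(y)$, and let $n:=n_j$ and $r:=j^{-1/2}|t(y)|$. Then $y(n)/r\in T$, and $\varphi(s)+H(s,r)=r^2\ell(s/r)$ for $s$ near $y(n)$. Thus $s\mapsto g(y+se_n)$ is majorized near $0$, with equality at $0$, by a polynomial with second derivative $-1/2$. Hence $A'_{nn}\le-1/2$ and $A_{nn}\le-1/2+\varepsilon$. This contradiction proves (10), which holds for $-\omega$ as well.

Now let $f_1:=\omega+|\langle\cdot\mid d_1\rangle|$ and $f_2:=-\omega+|\langle\cdot\mid d_2\rangle|$. Their sum attains its minimum at $0$. By (b) and (c) there are $x_i\in B(0,1/2)$ and $(p_i,A_i)\in\partial^2f_i(x_i)$ with $\|p_1+p_2\|<1/2$ and $A_1+A_2\ge-I/2$. By (a), $\langle p_1\mid d_2\rangle=\langle p_2\mid d_1\rangle=0$, so that $|\langle p_i\mid d_i\rangle|<1/2$ for $i=1,2$. Then (10) gives $\limsup_n(A_1+A_2)_{nn}\le-1$, a contradiction. □

## 6 Conclusion

On separable Hilbert spaces, four elementary conditions determine the limiting subjet. The contrast with first order comes from the lower bound on the Hessian. A maximum or a saddle forces nearby critical points on smooth approximations, but these points can be given very negative curvature. Theorem 1 shows that only perturbed minima cannot be removed in this way.

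The two negative results show that the failure of the sum rule in infinite dimensions is not an accident of the Fréchet definition. They concern rules that use the same subdifferential for the sum and for its terms and that measure errors in operator norm; we make no claim about other rules. We have not determined whether Theorem 1 extends to nonseparable Hilbert spaces, nor whether a single approximating sequence can be found in infinite dimensions.

## References

[1] Azagra, D., Ferrera, J., López-Mesas, F., Rangel, Y.: Smooth approximation of Lipschitz functions on Riemannian manifolds. J. Math. Anal. Appl. **326**, 1370–1378 (2007)

[2] Caffarelli, L., Nirenberg, L., Spruck, J.: The Dirichlet problem for nonlinear second-order elliptic equations I. Monge–Ampère equation. Comm. Pure Appl. Math. **37**, 369–402 (1984)

[3] Crandall, M.G., Ishii, H., Lions, P.-L.: User's guide to viscosity solutions of second order partial differential equations. Bull. Amer. Math. Soc. **27**, 1–67 (1992)

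[4] Deville, R.: Stability of subdifferentials of nonconvex functions in Banach spaces. Set-Valued Anal. **2**, 141–157 (1994)

[5] Deville, R., El Haddad, E.M.: The subdifferential of the sum of two functions in Banach spaces II. Second order case. Bull. Austral. Math. Soc. **51**(2), 235–248 (1995)

[6] Diederich, K., Fornæss, J.E.: Smoothing $q$-convex functions and vanishing theorems. Invent. Math. **82**, 291–305 (1985)

[7] Frankowska, H.: The first order necessary conditions for nonsmooth variational and control problems. SIAM J. Control Optim. **22**, 1–12 (1984)

[8] Ioffe, A.D.: On the theory of subdifferentials. Adv. Nonlinear Anal. **1**, 47–120 (2012)

[9] Ioffe, A.D., Penot, J.-P.: Limiting subhessians, limiting subjets and their calculus. Trans. Amer. Math. Soc. **349**, 789–807 (1997)

[10] Jensen, R.: The maximum principle for viscosity solutions of fully nonlinear second order partial differential equations. Arch. Rational Mech. Anal. **101**, 1–27 (1988)

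[11] Lions, P.-L.: Viscosity solutions of fully nonlinear second-order equations and optimal stochastic control in infinite dimensions III. J. Funct. Anal. **86**, 1–18 (1989)

[12] Penot, J.-P.: Conciliating generalized derivatives. In: Constructive Nonsmooth Analysis and Related Topics. Springer, New York (2014)

[13] Richberg, R.: Stetige streng pseudokonvexe Funktionen. Math. Ann. **175**, 257–286 (1968)

[14] Stegall, C.: Optimization of functions on certain subsets of Banach spaces. Math. Ann. **236**, 171–176 (1978)

[15] Wang, Z.: Second-order differentiability of convex functions in infinite dimensions. arXiv:2612.00623 (2026)

[16] Warga, J.: Fat homeomorphisms and unbounded derivate containers. J. Math. Anal. Appl. **81**(2), 545–560 (1981)
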